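# Active Learning via Regression Beyond Realizability: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active binary classification with a regression oracle for a convex class that need not contain the conditional label probability. The main theorem of Aiyer, Ganju, Sridharan and Sriraman bounds the excess risk and label complexity of an epoch-based algorithm in this setting. We give a short, self-contained proof. It compares consecutive epochs with each other and applies the disagreement coefficient directly to the queried points. The comparison follows from the oracle's own guarantee by counting, so no Rademacher complexities, chaining or localization are needed. The printed theorem requires two small corrections, concerning the fallback prediction and a boundary case, and we show by example that it fails without them.

## 1. Introduction

In binary classification, examples $(x,y)\in\mathcal X\times\{0,1\}$ are drawn independently from an unknown distribution $\mathcal D$. A function $f:\mathcal X\to[0,1]$ defines the classifier $h_f=\mathbb 1\{f>1/2\}$. Writing $\eta(x)=\mathbb P[y=1\mid x]$ and $\Delta(x)=|\eta(x)-1/2|$, its excess risk is

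$$\mathcal E_{0\text{-}1}(f)=\mathbb P[h_f(x)\ne y]-\mathbb P[h_\eta(x)\ne y]=2\,\mathbb E\big[\Delta\cdot\mathbb 1\{h_f\ne h_\eta\}\big].$$

An active learner sees $n$ inputs and tries to make this quantity small while requesting few labels.

One approach is to fit $f$ by regression over a class $\mathcal F$. Bartlett et al. (2006) analyze this reduction for passive learning, and Zhu and Nowak (2022) do so for active learning. Their guarantees need $\eta$ to lie in or near $\mathcal F$. Aiyer, Ganju, Sridharan and Sriraman (henceforth AGSS) ask instead that $\mathcal F$ be convex and that its best fit on each region have the correct sign and a sufficient margin. Their main result, Theorem 14, combines the passive rate for excess risk with a label bound governed by the disagreement coefficient.

The AGSS proof runs through eight lemmas. It imports a uniform comparison of empirical and population distances based on local Rademacher complexities (Bousquet, 2002; Rakhlin et al., 2017), and an offset Rademacher bound for least squares (Liang et al., 2015). It also needs a relation between these two complexity terms. It then estimates the probability of a query under each conditional distribution and converts these estimates into counts and risks.

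In this paper we use a single comparison, between two samples of equal size, in both directions:

- Passing from the next epoch to the current one shows that the confidence set contains the best fit.
- Passing from the current epoch to the next shows that the confidence set has small radius on the points about to be queried. The disagreement coefficient, evaluated on the uniform distribution over those points, then bounds their number.

The risk bound follows from the last regression call, and no query probability has to be bounded. The only probabilistic tool is Markov's inequality, applied directly or to an exponential moment.

**Two corrections.** Theorem 14 of AGSS is false exactly as printed. First, their algorithm predicts $1$ on points that remain undecided, which can give excess risk $1$. We use the last fitted function there, as does the arXiv version of their work (Ganju et al., 2025). This changes no query. Second, their label bound uses the margin assumption as a strict inequality. We recover that bound under this reading, and also whenever the margin function is strictly increasing. Otherwise the disagreement coefficient must be replaced by its left limit. Appendix B gives both counterexamples and a valid risk bound for the printed fallback. The main proof does not depend on it.

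**Earlier ideas used here.** The algorithm and assumption are due to AGSS, and our final pointwise risk inequality is the one behind their Lemma 7. Obtaining a cover by listing a learner's outputs goes back to Benedek and Itai (1991). Our covering lemma is an instance of median boosting (Kégl, 2003), which Hanneke et al. (2019) use for uniformly accurate compression. Swapping paired samples is due to Vapnik and Chervonenkis (1971), and sup-norm covers underlie the related bounds of Srebro et al. (2010). Hanneke and Yang (2015) test a worst-case disagreement coefficient on finite sets when relating it to the star number. Our contribution is the shorter route through these ideas.

### 1.1. Preliminary Definitions

Throughout, $\mathcal F\subseteq[0,1]^{\mathcal X}$ is convex, $n=2^M-1$ with $M\ge2$, and $\delta\in(0,1)$. We put $\ell=\log(8M/\delta)$, and $\lesssim$ hides only absolute constants. Like AGSS, we take measurability and the existence of risk minimizers for granted. For a list $Z$ of inputs and a set $Q\subseteq\mathcal X$, let

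$$\|u\|_{Z,Q}^2=\sum_{z\in Z}\mathbb 1\{z\in Q\}\,u(z)^2 .$$

Points in a list are always counted with multiplicity.

**Definition 1 (Value Function Disagreement Coefficient, Foster et al. (2020))** *For $s>0$,*

$$\theta(\mathcal F,s)=1\vee\sup\ \frac{t^2}{\varepsilon^2}\,\mu\Big\{x:\exists f\in\mathcal F,\ |f(x)-g(x)|>t,\ \mathbb E_\mu(f-g)^2\le\varepsilon^2\Big\},$$

*where the supremum is over $g\in\mathcal F$, $t>s$, $\varepsilon>0$ and all distributions $\mu$ on $\mathcal X$.*

If $W$ is a sum of independent $[0,1]$-valued variables, each of the Chernoff bounds

$$W\le2\,\mathbb EW+\ell,\qquad \mathbb EW\le2W+2\ell\tag{1}$$

fails with probability at most $e^{-\ell}$. To see this, apply Markov's inequality to $e^{W}$ and $e^{-W}$, using $e^w\le1+2w$ and $e^{-w}\le1-w/2$ on $[0,1]$.

## 2. Passive Learning via Regression

We first record what a passive regression guarantee implies about $\mathcal F$.

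**Definition 2 (Offline Regression Oracle)** *An oracle $\mathsf{Alg}$ maps finite labeled sequences to $\mathcal F$. For every distribution, sample size $k$ and confidence parameter $\delta$, its output on $k$ independent examples has squared-loss risk within $\mathsf{comp}(\mathcal F,\delta,k)/k$ of the minimum over $\mathcal F$, with probability at least $1-\delta$.*

We normalize $\mathsf{comp}\ge1$ and, as AGSS do, take it to be nondecreasing in $k$. We abbreviate

$$c=\mathsf{comp}(\mathcal F,\delta,n),\qquad c'=\mathsf{comp}\big(\mathcal F,\tfrac{\delta}{8M},n\big).$$

If $g$ minimizes squared loss over the convex class $\mathcal F$, first-order optimality gives $\mathbb E[(g-y)(f-g)]\ge0$ for all $f\in\mathcal F$. Equivalently, $\mathbb E(f-g)^2\le\mathbb E(f-y)^2-\mathbb E(g-y)^2$. So with probability at least $1-\delta$, the oracle's output $\hat f$ satisfies

$$k\,\mathbb E(\hat f-g)^2\le\mathsf{comp}(\mathcal F,\delta,k).\tag{2}$$

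On a finite domain the oracle has few possible inputs, and this yields a small cover.

**Lemma 3** *Let $U\subseteq\mathcal X$ have at most $2^M$ points, and let $16c/n\le\alpha^2\le1$ with $\alpha>0$. There is a set $V$ of functions on $U$, with $\log|V|\lesssim cM^2/\alpha^2$, such that each $f\in\mathcal F$ satisfies $\max_U|f-v|\le\alpha$ for some $v\in V$.*

**Proof** Put $T=M+1$ and $j=\lceil15c/\alpha^2\rceil\le16c/\alpha^2\le n$. Let $G$ consist of the oracle's outputs on all length-$j$ sequences from $U\times\{0,1\}$. Let $V$ consist of the pointwise medians of $T$-tuples from $G$. Then $|G|\le2^{Tj}$ and $|V|\le2^{T^2j}$, as required.

Fix $f\in\mathcal F$, and say that $u$ *misses* $x$ if $|u(x)-f(x)|>\alpha$. For any distribution $\mu$ on $U$, apply (2) with $x\sim\mu$ and $y\sim\mathrm{Bernoulli}(f(x))$. Since $f$ minimizes the risk, some $u\in G$ has $\mathbb E_\mu(u-f)^2\le c/j\le\alpha^2/15$. This $u$ misses a set of $\mu$-mass at most $1/15$.

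Give each point of $U$ weight $1$. In each of $T$ rounds, choose such a $u$ for the normalized weights, and multiply the weight of every missed point by $16$. The total weight at most doubles per round, so it ends at most $2^{M+T}<16^{T/2}$. Each point is therefore missed in fewer than $T/2$ rounds, and the median of the chosen functions misses no point. ∎

A union bound over these covers gives the comparison we need. Its proof is in Appendix A.2.

**Lemma 4 (Two-Sample Comparison)** *Fix $g\in\mathcal F$ and $Q\subseteq\mathcal X$. Let $Z,Z'$ be independent i.i.d. samples of size $k\le2^{M-1}$ from the same distribution on $\mathcal X$. With probability at least $1-e^{-\ell}$, every $f\in\mathcal F$ satisfies*

$$\|f-g\|_{Z,Q}^2\lesssim\|f-g\|_{Z',Q}^2+cM^3+\ell.$$

## 3. Active Learning via Regression

A learner that queries only inside $Q$ receives labeled examples from $\mathcal D_Q$, the distribution $\mathcal D$ conditioned on $x\in Q$. Let $\tilde f_Q$ minimize squared loss over $\mathcal F$ under $\mathcal D_Q$.

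**Assumption 5 (AGSS, Assumption 13)** *There is a nondecreasing $\psi:[0,\frac12]\to[0,\frac12]$ such that, for every $Q$ of positive probability, almost every $x\in Q$ satisfies*

1. *$h_{\tilde f_Q}(x)=h_\eta(x)$, and*
2. *$|\tilde f_Q(x)-\frac12|\ge\psi(\Delta(x))$.*

**Algorithm 1 (AGSS, with the corrected fallback).** The input is a radius $B$. Set $Q_1=\mathcal X$. In epoch $m=1,\dots,M$:

1. Receive a list $Z_m$ of $2^{m-1}$ new inputs. Query those in $Q_m$, obtaining the labeled sample $S_m$.
2. Set $\hat f_m=\mathsf{Alg}(S_m)$ and $\mathcal F_m=\{f\in\mathcal F:\|f-\hat f_m\|^2_{Z_m,Q_m}\le B\}$.
3. Set $Q_{m+1}=\{x\in Q_m:\inf_{f\in\mathcal F_m}f(x)\le\frac12\le\sup_{f\in\mathcal F_m}f(x)\}$.

Return the function $\hat f$ that equals $\hat f_m$ on $Q_m\setminus Q_{m+1}$ for each $m\le M$, and equals the fallback $\hat f_M$ on $Q_{M+1}$.

For $\gamma\in(0,\frac12)$, write

$$p(\gamma)=\mathbb P[\Delta(x)\le\gamma],\qquad\Psi(\gamma)=\sup_{a\in(\gamma,1/2]}\frac a{\psi^2(a)}.$$

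We say that we are in the *strict case* if $\psi$ is strictly increasing or the inequality in Assumption 5.2 is strict. In that case put $\theta_\gamma=\theta(\mathcal F,\psi(\gamma))$. Otherwise put $\theta_\gamma=\lim_{s\uparrow\psi(\gamma)}\theta(\mathcal F,s)$. If $\psi(\gamma)=0$, put $\theta_\gamma=\infty$.

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be convex and let Assumption 5 hold. Run Algorithm 1 with any offline regression oracle and any $B\ge C(cM^3+c'+\ell)$. With probability at least $1-\delta$, the output and the number $N_n$ of queries satisfy both*

$$\mathcal E_{0\text{-}1}(\hat f)\le\inf_\gamma\left\{\frac{8(c'+\ell)}n\,\Psi(\gamma)+2\gamma\,p(\gamma)\right\}$$

*and*

$$N_n\lesssim\inf_\gamma\left\{\frac{MB\,\theta_\gamma}{\psi^2(\gamma)}+n\,p(\gamma)\right\}.$$

**Remark 7** AGSS do not display the change from $\delta$ to $\delta/O(M)$ that a union bound over epochs requires. We have kept it in $c'$. For the rate they use (their Equation 2 and Lemma 25), which is at most quadratic in $\log(1/\delta)$, we have $c'+\ell\lesssim c\log^2M$ when $\delta\le1/2$. Their radius, a large constant times $c\log^3n$, is therefore allowed. The two bounds become

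$$\tilde{\mathcal O}\Big(\inf_\gamma\Big\{\frac{c\,\Psi(\gamma)}n+\gamma\,p(\gamma)\Big\}\Big)\qquad\text{and}\qquad\tilde{\mathcal O}\Big(\inf_\gamma\Big\{\frac{c\,\theta_\gamma}{\psi^2(\gamma)}+n\,p(\gamma)\Big\}\Big).$$

These are the bounds of their Theorem 14, with $\gamma\,p(\gamma)$ in place of the larger $p(\gamma)$ in the first.

**Proof Idea:** Let $g$ be the best fit on $Q_m$. The estimate $\hat f_m$ is close to $g$ on the next epoch, which it has not seen. Lemma 4 carries this back to epoch $m$, so $g\in\mathcal F_m$. Points removed in this epoch are thus labeled correctly, and all errors are errors of $\hat f_M$ on $Q_M$.

In the other direction, Lemma 4 places all of $\mathcal F_m$ within squared distance $O(B)$ of $g$ on the next epoch. Suppose that $R$ points with $\Delta>\gamma$ are queried there. Under the uniform distribution on them, $\mathcal F_m$ has squared radius $O(B/R)$, yet at every one of them some member differs from $g$ by about $\psi(\gamma)$ or more. Definition 1 then says that $R\lesssim B\theta_\gamma/\psi^2(\gamma)$.

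## 4. Discussion

The argument shows where each hypothesis is used.

1. Convexity enters only through (2). The oracle need not be an empirical risk minimizer, and no relation between its rate and another complexity measure is assumed.
2. The three logarithms in the radius come from naming a sample point, the number of boosting rounds, and the number of scales in Lemma 4.
3. Definitions 1 and 2 range over all distributions, as they do in AGSS. We rely on this when applying them to distributions supported on the sample.
4. We treat the binary, squared-loss theorem. The multiclass extension of Ganju et al. (2025) is not addressed here.

## References

S. Aiyer, A. Ganju, K. Sridharan, and V. Sriraman. Active and passive learning via regression: Beyond realizability. Manuscript.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

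G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.

O. Bousquet. *Concentration Inequalities and Empirical Processes Theory Applied to the Analysis of Learning Algorithms*. PhD thesis, 2002.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

S. Hanneke, A. Kontorovich, and M. Sadigurschi. Sample compression for real-valued learners. In *ALT*, 2019. arXiv:1805.08254.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015. arXiv:1410.0996.

B. Kégl. Robust regression by boosting the median. In *COLT*, 2003.

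T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23(2):789–824, 2017.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NeurIPS*, 2010.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

Y. Zhu and R. Nowak. Efficient active learning with abstention. In *NeurIPS*, 2022.

## Appendix A. Proofs for Active Learning

### A.1. Proof of Main Theorem

For the analysis, append an epoch $M+1$ of $2^M$ further inputs. We use six probabilistic bounds for each $m\le M$, and one more at the end. Each fails with probability at most $e^{-\ell}=\delta/(8M)$, so all hold together with probability at least $1-\delta$.

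Fix $m\le M$ and condition on the earlier epochs. This fixes $Q=Q_m$. If $Q$ has probability zero, it contributes no risk and almost surely no further queries. So assume otherwise, and put $g=\tilde f_Q$ and $k=2^{m-1}$.

Let $Z=Z_m$, and let $Z',Z''$ be the two halves of $Z_{m+1}$, including the unqueried inputs. These are three independent i.i.d. samples of size $k$. We omit $Q$ from the norms.

**Step 1: Estimation error.** The size $K=|S_m|$ is binomial with mean $k\,\mathbb P(Q)$. Given $K$, the sample $S_m$ is i.i.d. from $\mathcal D_Q$. Let $d=\mathbb E_{\mathcal D_Q}(\hat f_m-g)^2\le1$. By (2) we have $Kd\le c'$, and by (1) we have $k\,\mathbb P(Q)\le2K+2\ell$. Hence

$$k\,\mathbb E\big[\mathbb 1_Q(\hat f_m-g)^2\big]=k\,\mathbb P(Q)\,d\le2(c'+\ell).\tag{3}$$

**Step 2: The confidence set contains $g$.** Since $Z'$ is independent of $\hat f_m$, (1) and (3) give $\|\hat f_m-g\|_{Z'}^2\lesssim c'+\ell$. Lemma 4 for the pair $(Z,Z')$ then gives

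$$\|\hat f_m-g\|_Z^2\lesssim cM^3+c'+\ell .$$

For $C$ large enough, the left side is at most $B$, so $g\in\mathcal F_m$.

**Step 3: Queries in the next epoch.** By the triangle inequality, every $f\in\mathcal F_m$ has $\|f-g\|_Z^2\le4B$. Lemma 4 for the pairs $(Z',Z)$ and $(Z'',Z)$ gives an absolute constant $C_1$ such that

$$\|f-g\|^2_{Z_{m+1}}\le C_1B\qquad\text{for all }f\in\mathcal F_m.\tag{4}$$

Take any $\gamma$ with $\psi(\gamma)>0$. Let $R=R_m(\gamma)$ count the inputs of $Z_{m+1}$ that lie in $Q_{m+1}$ and have $\Delta>\gamma$. Suppose $R>0$, and let $\mu$ be uniform on these inputs. They lie in $Q$, so (4) gives $\mathbb E_\mu(f-g)^2\le C_1B/R$ for all $f\in\mathcal F_m$.

Let $s=\psi(\gamma)$ in the strict case, and otherwise take any $s\in(0,\psi(\gamma))$. At each of the $R$ inputs, Assumption 5.2 gives $|g(x)-\frac12|>s$, while $\inf_{\mathcal F_m}f(x)\le\frac12\le\sup_{\mathcal F_m}f(x)$. So some $f\in\mathcal F_m$ has $|f(x)-g(x)|>s$. As there are finitely many inputs, the same holds with a common $t>s$ in place of $s$.

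The event in Definition 1, with $\varepsilon^2=C_1B/R$, thus has $\mu$-probability one. It follows that $\theta(\mathcal F,s)\ge s^2R/(C_1B)$. Letting $s\uparrow\psi(\gamma)$ if necessary, we obtain

$$R_m(\gamma)\le\frac{C_1B\,\theta_\gamma}{\psi^2(\gamma)}.\tag{5}$$

We now combine the epochs.

**Label complexity.** Fix in advance a $\gamma$ that attains the infimum in the label bound within a factor of two. By (1), at most $2np(\gamma)+\ell$ of the $n$ inputs have $\Delta\le\gamma$. The first epoch has one input, and every other query is counted in (5). Therefore

$$N_n\le1+2np(\gamma)+\ell+\sum_{m<M}R_m(\gamma)\lesssim\frac{MB\,\theta_\gamma}{\psi^2(\gamma)}+np(\gamma).$$

**Excess risk.** At a point of $Q_m\setminus Q_{m+1}$, all members of $\mathcal F_m$ lie on the same side of $\frac12$. They include $\hat f_m$ and, by Step 2, $\tilde f_{Q_m}$. By Assumption 5.1, $h_{\hat f}=h_\eta$ almost everywhere on these sets.

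It remains to consider $Q_M$, where $\hat f=\hat f_M$. Put $g=\tilde f_{Q_M}$. By Assumption 5, at almost every point of $Q_M$ with $h_{\hat f}\ne h_\eta$ we have $|\hat f_M-g|\ge|g-\frac12|\ge\psi(\Delta)$. So for every $\gamma$ with $\Psi(\gamma)<\infty$, almost everywhere,

$$\Delta\cdot\mathbb 1\{h_{\hat f}\ne h_\eta\}\le\Psi(\gamma)\,\mathbb 1_{Q_M}(\hat f_M-g)^2+\gamma\,\mathbb 1\{\Delta\le\gamma\}.$$

Take expectations, multiply by two, and apply (3) with $k=2^{M-1}\ge n/2$. This gives the risk bound. ∎

### A.2. Concentration Lemma

**Proof of Lemma 4** Condition on the unordered pairs $\{z_i,z_i'\}$. This fixes the set $U$ of all sample points, and independent fair coins decide which member of each pair belongs to $Z$.

For a fixed $A\subseteq U$, let $Z(A)$ and $Z'(A)$ count the points of each sample in $A$. Then

$$\mathbb E\big[(3/2)^{Z(A)}(1/2)^{Z'(A)}\big]\le1,$$

because a pair with zero, one or two members in $A$ contributes an independent factor of mean $1$, $1$ or $3/4$, respectively. By Markov's inequality, with probability at least $1-e^{-t}$,

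$$Z(A)\le2Z'(A)+3t.\tag{6}$$

Let $\alpha$ range over those of $\frac12,\frac14,\dots$ with $\alpha^2\ge16c/n$. There are at most $M$ such scales. For each, take the cover $V_\alpha$ on $U$ from Lemma 3. Apply (6) to the sets $\{x\in U\cap Q:|v(x)-g(x)|>2\alpha\}$, for $v\in V_\alpha$, with $t=\ell+\log(M|V_\alpha|)$. The total failure probability is at most $e^{-\ell}$.

Given $f\in\mathcal F$, put $u=\mathbb 1_Q|f-g|$. The set belonging to an $\alpha$-approximation of $f$ contains $U\cap\{u>3\alpha\}$ and is contained in $\{u>\alpha\}$. Since $\log M\le\ell$, at every scale we have

$$Z(u>3\alpha)\lesssim Z'(u>\alpha)+\frac{cM^2}{\alpha^2}+\ell.\tag{7}$$

Finally, every $r\in[0,1]$ satisfies

$$r^2\le\frac{576c}n+36\sum_\alpha\alpha^2\,\mathbb 1\{r>3\alpha\},\qquad\sum_\alpha\alpha^2\,\mathbb 1\{r>\alpha\}\le\frac43r^2.$$

For the first inequality, if $r^2>576c/n$ then the power of two in $[r/6,r/3)$ is one of our scales. The second is a geometric sum. Multiplying (7) by $\alpha^2$ and summing over scales yields

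$$\|f-g\|_{Z,Q}^2\lesssim c+\sum_\alpha\alpha^2Z(u>3\alpha)\lesssim\|f-g\|_{Z',Q}^2+cM^3+\ell.\qquad∎$$

## Appendix B. The Two Corrections

### B.1. Counterexamples

Let $\mathcal X=[0,1]$. For $\rho\in\{\frac12,1\}$, let $\mathcal F^\rho$ be the convex class of finitely supported $f\ge0$ with $\sum_xf(x)\le\rho$. Let the oracle return a least-squares fit supported on its sample.

We first check that this oracle has $\mathsf{comp}(\mathcal F^\rho,\delta,k)=6\sqrt{k\log(2/\delta)}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $k$ i.i.d. real variables is uniformly within $\sqrt{\log(2/\delta)/(2k)}$ of the true one, with probability at least $1-\delta$. Applied to $x+2y$, it shows that every singleton $\{(x,y)\}$ has empirical mass within $\epsilon=\sqrt{2\log(2/\delta)/k}$ of its true mass.

The function $(f(x)-y)^2-y^2$ is finitely supported, and its absolute values sum to $2\sum_xf(x)\le2$. Its empirical and true means therefore differ by at most $2\epsilon$, uniformly in $f$. So least squares has excess risk at most $4\epsilon$, which gives the stated rate.

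Now let $x$ be uniform, let $\eta=0$, and fix $\delta$. Assumption 5 holds for every $\psi$, and $p(1/4)=0$. Every $\hat f_m$ is zero. The inputs are almost surely distinct and $B\ge1$, so $\mathcal F_m$ contains $\rho\mathbb 1_{\{x\}}$ for every $x$. Hence $Q_m=\mathcal X$ for all $m$.

**Example 1 (The constant fallback)** Take $\rho=1$ and $\psi(a)=a$. The printed algorithm predicts $1$ everywhere and has excess risk $1$, whereas the printed bound is $\tilde{\mathcal O}(n^{-1/2})$. The gap is in Lemma 23 of AGSS, which bounds an expected supremum using a bound on the supremum of expectations.

**Example 2 (The boundary case)** Take $\rho=\frac12$ and $\psi\equiv\frac12$. No two members of the class differ by more than $\frac12$ at any point, so $\theta(\mathcal F^\rho,\frac12)=1$. The printed label bound is $\tilde{\mathcal O}(\sqrt n)$, but all $n$ labels are queried.

### B.2. The Printed Fallback

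The label bound of Theorem 6 does not depend on the fallback. The risk bound survives with an additional factor $\theta_\gamma$, up to logarithms.

**Corollary 8** *In the setting of Theorem 6, redefine $\hat f$ to be $1$ on $Q_{M+1}$. With probability at least $1-\delta$, the label bound holds and*

$$\mathcal E_{0\text{-}1}(\hat f)\lesssim\inf_\gamma\left\{\frac{MB\,\theta_\gamma\Psi(\gamma)}n+\gamma\,p(\gamma)\right\}.$$

**Proof** Fix a $\gamma$ that attains the infimum within a factor of two, and work on the event of Appendix A.1. Up to a null set, $h_{\hat f}\ne h_\eta$ only on $Q_{M+1}$.

Let $a_1\ge a_2\ge\cdots$ be the values $\Delta(x)>\gamma$ among the inputs of $Z_{M+1}$ in $Q_{M+1}$. For $a\in(\gamma,a_r)$, (5) gives $r\le R_M(a)\le C_1B\theta_\gamma\Psi(\gamma)/a$. Hence $a_r\le C_1B\theta_\gamma\Psi(\gamma)/r$, and $\sum_ra_r\lesssim MB\theta_\gamma\Psi(\gamma)$.

One further use of (1), for which the union bound has room, gives

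$$2^M\,\mathbb E\big[\Delta\cdot\mathbb 1\{x\in Q_{M+1},\,\Delta>\gamma\}\big]\le2\sum_ra_r+2\ell\lesssim MB\,\theta_\gamma\Psi(\gamma).$$

Points with $\Delta\le\gamma$ add at most $2\gamma\,p(\gamma)$ to the risk. ∎
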